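# Linear Mode Connectivity Modulo Permutations Can Fail at Every Large Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been conjectured that two sufficiently wide neural networks, trained independently, are joined by a segment of low loss once their hidden neurons are suitably permuted. This paper disproves the conjecture, even in its pairwise form. For two-layer networks with squared ReLU activation, we give a data set on which gradient flow from Glorot or small mean-field initialization reaches zero loss, and yet every permutation leaves a barrier of constant height at every large width. The proof shows that the first neuron to escape the origin permanently takes over a random half of the data. With small weight decay, the same failure occurs under He initialization, and it also occurs for SwiGLU blocks.

## 1 Introduction

Two neural networks trained independently on the same data usually have a high loss on the segment between them. A widely held view is that this *barrier* only reflects the arbitrary ordering of the hidden neurons. Entezari et al. (2022) conjectured that, above some width, most solutions found by stochastic gradient descent (SGD) can be permuted so that the barriers between them nearly vanish. The conjecture underlies much of the work on model merging (Ainsworth et al., 2023; Jordan et al., 2023).

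This paper studies the weakest version of the conjecture, in which a different permutation may be chosen for each pair of networks (Sharma et al., 2024). The argument in its favor is a law of large numbers. If the work of fitting the data is spread over many neurons, then two runs have nearly the same distribution of neurons, and each neuron has a close partner in the other run.

Recent work on small initialization suggests how this argument could fail. Kumar and Haupt (2025) showed that the path along which a homogeneous network escapes the origin is selected by the gradient flow of a *Neural Correlation Function* (NCF). They also showed that weights which are negligible before the escape stay negligible until the next saddle point. A few neurons can therefore record a random choice that additional width does not average out.

Consider a squared ReLU network trained to output $1$ at the $2d$ points $\pm e_1,\dots,\pm e_d$. Each neuron is active on one point from each opposite pair. We prove two facts about this example:

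- A single neuron escapes first, however wide the network is, and fits all $d$ points on which it is active.
- It keeps these points until the end of training. Two runs therefore split the data differently, and no permutation reconciles the two splits.

**Our contributions.**

- **Barriers under small initialization.** Theorem 2 gives two independent zero-loss solutions whose barrier, under every permutation, is at least $1/45$ of the loss of the zero network. It holds at all large widths $m$, for Gaussian or uniform weights of any scale up to a constant times $m^{-1/3}$. Proposition 4 shows that this range is sharp up to a logarithmic factor.
- **Barriers under standard initialization.** Theorem 9 shows that small weight decay removes the restriction on the scale. Theorem 10 gives the same conclusion for gated blocks, including SwiGLU.

The conjecture does not restrict the activation or the data, so these results refute it. They do not decide its restriction to plain ReLU networks or to data without symmetries. We also do not consider rescaling neurons in addition to permuting them.

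### 1.1 Related Works

Wide networks are known to be connected by piecewise linear paths of low loss (Kuditipudi et al., 2019; Shevchenko and Mondelli, 2020). For straight paths, Entezari et al. (2022) proved their conjecture for one hidden layer at initialization. The closest result to ours is by Ferbach et al. (2024), who proved the pairwise version for trained two-layer networks in the mean-field regime, under regularity assumptions that exclude our activation. Zhan et al. (2025) studied the dependence of the barrier on width in a ReLU teacher–student model. Ito et al. (2026) found empirically that width can reduce barriers even without permutations.

On the negative side, Ainsworth et al. (2023) built by hand two narrow networks that no permutation connects. Lubana et al. (2023) related barriers to differences in the mechanisms that networks use. To our knowledge, the published literature contains no proof that a pairwise barrier persists at all large widths between networks trained from random initialization. Our barrier is a loss of output at the midpoint, which resembles the variance collapse observed by Jordan et al. (2023).

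Our approach comes from Kumar and Haupt (2025), who build on Li et al. (2021). Their theorems concern a fixed width, a nondegenerate maximizer of the NCF, and the first saddle point. We need growing width, a degenerate maximizer, and the whole trajectory, so we prove the required estimates directly. Ordering components by their escape times also appears in Ge et al. (2021), Kunin et al. (2025), Ren et al. (2025) and Yarotsky et al. (2026).

### 1.2 Organization

Section 2 gives the setup. Section 3 treats small initialization, and Section 4 treats weight decay. Section 5 concludes, and the remaining proofs are in the Appendix.

## 2 Preliminaries and Problem Setup

The dimension $d\ge 20$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between lines. "With high probability" means with probability tending to one as $m\to\infty$.

**Training setup.** Let $\sigma(t)=\max(t,0)^2$. A network has neurons $\theta_i=(a_i,w_i)\in\mathbb R\times\mathbb R^d$ and output
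$$\mathcal H(x;\theta)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x).$$
The training set is $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$, and every label is $1$. With residuals $r_x=1-\mathcal H(x;\theta)$, the loss is $\mathcal L=\frac12\sum_x r_x^2$, so that $\mathcal L(0)=d$.

Put $z_{ix}=\sigma(w_i^\top x)$ and $\rho_i=\sum_x z_{ix}=\|w_i\|^2$. Under the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$,
$$\dot a_i=\sum_x r_xz_{ix},\qquad \dot z_{ix}=4a_ir_xz_{ix}.\tag{1}$$
The flow exists for all $t\ge0$, since its length on $[0,t]$ is at most $\sqrt{t\,\mathcal L(\theta(0))}$. Each coordinate of $w_i$ is a *zero-preserving subset* in the sense of Kumar and Haupt (2025), and it keeps its sign. Hence the active set $J_i=\{x\in\mathcal X:w_i^\top x>0\}$ never changes.

**Assumption 1.** Initially $a_i=\delta\xi_{i0}$ and $w_{ik}=b\delta\xi_{ik}$, where $\delta>0$ and $b\in[1/2,2]$ may depend on $m$. The $\xi_{ik}$ are independent, and are either all standard Gaussian or all uniform on $[-1,1]$.

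Glorot initialization has $\delta\asymp m^{-1/2}$. The mean-field parametrization has a factor $1/m$ in front of the output and weights of constant scale $\kappa$. By homogeneity, it corresponds to $\delta=\kappa m^{-1/3}$.

**Barriers.** The barrier modulo permutations is
$$\mathcal B(\theta,\theta')=\min_{\pi}\max_{u\in[0,1]}\Big[\mathcal L\big((1-u)\theta+u\,\pi\theta'\big)-(1-u)\mathcal L(\theta)-u\mathcal L(\theta')\Big],$$
where $\pi$ ranges over permutations of the neurons. The pairwise conjecture says that $\mathcal B$ is close to zero for most pairs of independently trained wide networks.

**The NCF flow.** For one neuron, the NCF is $\sum_x a\sigma(w^\top x)=a\|w\|^2$. Its ascending gradient flow fixes the direction of $w$, and the pair $(A,P)=(a,\|w\|^2)$ solves
$$A'=P,\qquad P'=4AP.\tag{2}$$
We call the forward existence time $T\in(0,\infty]$ of this solution its *blow-up time*.

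The next definition describes where training will end.

**Definition 1.** Let $s\in\{\pm1\}^d$. A network is *$s$-split* if $a_i=\|w_i\|/\sqrt2$ for all $i$, one neuron satisfies $s_kw_{ik}\ge0$ for all $k$, and every other neuron satisfies $s_kw_{ik}\le0$ for all $k$.

## 3 Barriers Under Small Initialization

**Theorem 2.** *There is $\nu_0>0$, depending only on $d$, such that the following holds. Run gradient flow from two independent initializations satisfying Assumption 1 with $m\delta^3\le\nu_0$. With probability at least $1-2e^{-d/18}-o(1)$, the runs converge to points $\theta,\theta'$ satisfying*
$$\mathcal L(\theta)=\mathcal L(\theta')=0,\qquad \mathcal B(\theta,\theta')\ge\mathcal L(0)/45 .$$
*The term $o(1)$ tends to zero as $m\to\infty$, uniformly in $\delta$ and $b$.*

Neither the data nor the bound on the barrier depends on the width. The theorem includes bounded initialization, so the effect does not rely on Gaussian tails. By a union bound, $k$ independent runs are all separated from one another with probability at least $1-k^2e^{-d/18}-o(1)$.

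**Corollary 3.** *In the setting of Theorem 2, fix $m,\delta,b$ and $\kappa>0$. Run SGD with step size $\eta$ and unbiased minibatch gradients for $\lfloor t/\eta\rfloor$ steps. If $t$ is large enough, and then $\eta$ is small enough, both losses are at most $\kappa$ and $\mathcal B\ge\mathcal L(0)/50$, with probability at least the bound in Theorem 2 minus $\kappa$.*

*Proof.* For fixed $t$, the SGD iterate converges in probability to the gradient flow at time $t$ as $\eta\to0$ (Kushner and Yin, 2003). Both $\mathcal L$ and $\mathcal B$ are continuous. ∎

Slightly above the scale allowed in Theorem 2, the barrier disappears.

**Proposition 4.** *Under Assumption 1 with $\log^3m\le m\delta^3\le m^{1/(d+1)}$, both runs converge to zero loss with high probability, and the barrier $\mathcal B$ between their limits tends to zero in probability.*

### 3.1 Proof Outline of Theorem 2

We use three lemmata about the dynamics and one about midpoints.

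For the dynamics, divide the weights by $\delta$ and multiply time by $\delta$. Write $\varepsilon=\delta^3$ and $\nu=m\varepsilon\le\nu_0\le1$. Equation (1) is unchanged, with
$$r_x=1-f_x,\qquad f_x=\varepsilon\sum_ia_iz_{ix},\qquad \dot{\mathcal L}=-\varepsilon\sum_i\|\dot\theta_i\|^2 .$$
Let $\theta_i^0$ be the rescaled initial neurons, and let $M=\max(1,\max_i\|\theta_i^0\|)$. Let $(A_i,P_i)$ solve (2) from $\theta_i^0$. Number the neurons so that their blow-up times satisfy $T_1\le T_2\le\cdots$, and set
$$h=m^{-1/7},\qquad B_i=1+\|\theta_i^0\|+\frac1{T_i-T_1+h}.$$

Define $p_{ix}=z_{ix}/\rho_i$ and $\bar r_i=\sum_xp_{ix}r_x$. Then (1) gives
$$\dot a_i=\rho_i\bar r_i,\qquad\dot\rho_i=4a_i\rho_i\bar r_i,\qquad\dot p_{ix}=4a_ip_{ix}(r_x-\bar r_i).\tag{3}$$
Thus each pair $(a_i,\rho_i)$ follows its NCF flow exactly, on its own *clock*:
$$(a_i,\rho_i)(t)=(A_i,P_i)(\tau_i(t)),\qquad \tau_i(t)=\int_0^t\bar r_i .$$

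The first lemma shows that the clocks agree long enough for neuron 1 to pull ahead.

**Lemma 5.** *Fix $\gamma\in(0,1/10)$, and let $\nu_0$ be small. With high probability, $M\le C\sqrt{\log m}$, $\sum_iB_i^4\le Cm$, and there is a time $t_1$ at which:*

1. *$\|\theta_i\|\le CB_i$ for all $i$, and $B_i\le C/(h\log m)$ for $i\ge2$;*
2. *$\tau_i\ge1/(10M)$ for all $i$;*
3. *$a_1>0$, and $z_{1x}\ge c/(h^2\log m)$ for all $x\in J_1$;*
4. *for every $x\in\mathcal X$, some neuron has $a_i>0$ and $z_{ix}\ge cM^2/\gamma^2$.*

*The constants do not depend on $\gamma$.*

The next two lemmata are deterministic. They assume the conclusions of Lemma 5, with $\gamma$ and $\nu_0$ small enough in terms of $d$, and with $m$ large.

**Lemma 6.** *The flow converges to a point of zero loss. For all $t\ge t_1$, the clocks are positive and $\varepsilon\sum_i\|\theta_i\|^3\le C$.*

**Lemma 7.** *For all $t\ge t_1$, $i\ge2$ and $x\in J_1$, we have $z_{ix}\le CB_i^2$.*

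Lemma 7 is the preservation of sparsity that we need. Other neurons do escape later, in order to fit the remaining points, but their weights on $J_1$ stay small.

The last lemma is stated in the original units.

**Lemma 8.** *Let $\theta$ be $s$-split and $\theta'$ be $s'$-split, both with outputs at most $Y$ on $\mathcal X$. Suppose that $s$ and $s'$ differ in between $d/3$ and $2d/3$ coordinates. Then, for every permutation $\pi$, there is a set $G\subset\mathcal X$ with $|G|\ge d/3$ on which the average output of $(\theta+\pi\theta')/2$ is at most $0.611\,Y$.*

**Proof of Theorem 2.** Let $s$ be the sign pattern of $w_1$, and consider the limit given by Lemma 6. For $i\ge2$, set to zero the coordinates of $w_i$ whose signs agree with $s$. Then replace every $a_i$ by $\|w_i\|/\sqrt2$. The resulting network $\hat\theta$ is $s$-split.

By Lemma 7, the first change moves neuron $i$ by at most $CB_i$. Since the clocks are nonnegative, Lemma 11(d) gives the same bound for the second change. Return to the original units and write $|\theta|_3=(\sum_i\|\theta_i\|^3)^{1/3}$. We obtain
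$$|\theta-\hat\theta|_3\le C\nu^{1/3},\qquad|\theta|_3\le C.$$
For any two networks, Hölder's inequality gives
$$|\mathcal H(x;\theta)-\mathcal H(x;\hat\theta)|\le C\,(|\theta|_3+|\hat\theta|_3)^2\,|\theta-\hat\theta|_3 .$$
Hence $\hat\theta$ has outputs at most $1+C\nu^{1/3}$. Replacing $\theta,\theta'$ by $\hat\theta,\hat\theta'$ changes the midpoint outputs by at most $C\nu^{1/3}$, for every permutation.

Blow-up times do not depend on the signs of the coordinates of $w_i$. So the patterns $s,s'$ of the two runs are independent and uniform. By Hoeffding's inequality, they satisfy the hypothesis of Lemma 8 with probability at least $1-2e^{-d/18}$.

For small $\nu_0$, the average output of $(\theta+\pi\theta')/2$ on $G$ is then at most $0.62$. By Jensen's inequality,
$$\mathcal L\big((\theta+\pi\theta')/2\big)\ge\tfrac12|G|\,(0.38)^2\ge0.024\,d\tag{4}$$
for every $\pi$. Both endpoints have zero loss, and $0.024>1/45$. ∎

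## 4 Implications for Standard Initialization

Small initialization is one way to reach a split network. We now show that weight decay is another. Consider gradient flow on
$$\mathcal F=\mathcal L+\tfrac\lambda2\|\theta\|^2.$$
Barriers are still measured with $\mathcal L$. By *standard initialization* we mean independent centered Gaussian or uniform weights, of scale $\Theta(m^{-1/2})$ in the output layer and $\Theta(1)$ in the hidden layer. This includes He and LeCun initialization.

**Theorem 9.** *Fix $m$ and an initialization law with a density. Suppose that, for each $k$, the law is invariant under changing the sign of the $k$-th coordinate of all hidden weight vectors. Let $q$ be the probability that gradient flow on $\mathcal L$ reaches loss below $1/200$. Then, with probability at least $q^2(1-2e^{-d/18})-o(1)$ as $\lambda\to0$, two independent runs of gradient flow on $\mathcal F$ converge to points with*
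$$\mathcal L(\theta),\ \mathcal L(\theta')\le1/100,\qquad\mathcal B(\theta,\theta')\ge\mathcal L(0)/45 .$$
*For standard initialization, $q\to1$ as $m\to\infty$.*

The proof again uses the fact that active sets never change. At the end of training, a largest neuron must have taken over every point on which it is active.

The argument extends to gated blocks. Let $g$ satisfy $g(t)-g(-t)=t$, as ReLU, GELU and SiLU do. Apply the block $x\mapsto\sum_ia_i(u_i^\top x)\,g(v_i^\top x)$ to each token of a sequence, and sum over tokens. Train on the $d$ sequences $(e_k,-e_k)$, each with label $1$, using the square loss. Here $\mathcal L(0)=d/2$.

**Theorem 10.** *Theorem 9 holds for this model, with $\mathcal B(\theta,\theta')\ge\mathcal L(0)/4$.*

In both theorems, how small $\lambda$ must be may depend on the width. The argument of Corollary 3 carries both over to SGD with a small step size.

## 5 Conclusion and Future Directions

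This paper showed that width does not guarantee linear mode connectivity modulo permutations, even between two global minimizers found from random initialization. One neuron makes a random choice early in training, and the rest of the network never undoes it.

Deep ReLU networks are also homogeneous of degree greater than two, and it would be valuable to decide whether they admit a similar counterexample. A second question is whether a symmetry of the data is necessary.

## Appendix

**Organization of the Appendix.** Appendix A contains the key lemmata. Appendices B and C contain the proofs omitted from Sections 3 and 4.

## A Key Lemmata

We use three published results.

- **(R1)** A bounded gradient trajectory of a polynomial converges to a critical point (Łojasiewicz, 1984).
- **(R2)** For a smooth function, the initial points whose gradient trajectories converge to a critical point with a negative Hessian eigenvalue form a null set (see Bah et al., 2022).
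- **(R3)** For a law on $\mathbb R^D$ with $D>4$ and finite eighth moment, the empirical measure of $m$ samples is at expected squared $2$-Wasserstein distance $O(m^{-2/D})$ from the law. The constant depends only on $D$ and that moment (Fournier and Guillin, 2015).

**Lemma 11.** *Let $(A,P)$ solve (2) from $\theta^0=(a,w)$, with $\rho=\|w\|^2>0$. Call the state at time $\tau\in[0,T)$ large if $A\ge2\|\theta^0\|$, and small otherwise.*

*(a) A small state has $A^2+P\le16\|\theta^0\|^2$. A large state has $1.5A^2\le P\le2.5A^2$.*

*(b) In either case, $\sqrt{A^2+P}\le4\|\theta^0\|+2/(T-\tau)$.*

*(c) We have $T\ge1/(5\|\theta^0\|)$. If $T-\tau\le1/(5\|\theta^0\|)$, then the state is large and $P\ge1/(5(T-\tau)^2)$.*

*(d) We have $|P-2A^2|\le2\|\theta^0\|^2$ and $|A-\sqrt{P/2}|\le C\|\theta^0\|$.*

*(e) We have $T=\int_0^\infty(\rho+4au+2u^2)^{-1}du$ if the denominator is positive on $[0,\infty)$, and $T=\infty$ otherwise.*

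*Proof.* The function $A$ increases, and $P-2A^2$ is conserved. This gives (a) and the first claim in (d). The second claim in (d) follows from the first when $A\ge0$, and from (a) when $A<0$.

In a large state, $-(1/A)'=P/A^2\in[1.5,2.5]$. Hence $T<\infty$ and
$$1.5(T-\tau)\le1/A\le2.5(T-\tau).$$
This proves (b). If $T<\infty$, applying it at the time when $A=2\|\theta^0\|$ proves (c). For (e), separate variables in $A'=\rho+2A^2-2a^2$. ∎

**Lemma 12.** *Fix $\gamma>0$. Under Assumption 1, the following hold at initialization with high probability, uniformly in $b$.*

*(a) $M\le C\sqrt{\log m}$, $T_1\le C$, and $\sum_iB_i^4\le Cm$.*

*(b) $T_2-T_1\ge h\log m$, and $p_{1x}\ge1/\log m$ for all $x\in J_1$.*

*(c) For every $x$, some neuron has $p_{ix}\ge1/d$ and $T_i-T_1\le\gamma/M$.*

*Proof.* Given all the pairs $(a_i,\rho_i)$, the points $\arg\max_xp_{ix}$ are independent and uniform on $\mathcal X$, and each maximum is at least $1/d$. So for (c), it suffices that the number of neurons with $T_i-T_1\le\gamma/M$ tends to infinity in probability.

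*Uniform weights.* Here $M\le C$. By Lemma 11(e), $T$ attains its minimum $t_*\le C$ exactly at the corners $a=1$, $|w_k|=b$. Near these corners it is smooth, with strictly negative derivatives in $a$ and in each $|w_k|$.

For small $u$, the set $\{T\le t_*+u\}$ therefore contains the corner cubes of side $cu$ and lies inside those of side $Cu$. Its probability is of order $u^{d+1}$. In particular, $\mathbb E(T-t_*)^{-8}\le C$.

Take $u=(\log m/m)^{1/(d+1)}$. With high probability, the numbers of neurons with $T_i\le t_*+u$ and with $T_i\le t_*+2u$ are both of order $\log m$. This proves (c). It also puts neuron 1 near a corner, so $p_{1x}=1/d+o(1)$ on $J_1$.

Neurons with $T_i\le t_*+2u$ contribute $O(h^{-4}\log m)=o(m)$ to $\sum_iB_i^4$. The others have $B_i\le C+2/(T_i-t_*)$, so Chebyshev's inequality gives (a).

Finally, consider pairs of neurons whose blow-up times are at most $t_*+u$ and within $h\log m$ of each other. Integrating first over the coordinate $a$ of one of them, the expected number of such pairs is at most
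$$Cm^2\cdot u^{d+1}\cdot u^dh\log m=C(h/u)\log^3m\to0 .$$

*Gaussian weights.* Write a neuron's vector $\xi$ as $R\omega$, with $R=\|\xi\|$. By Lemma 11(c) and (e), $1/T=R\,v(\omega)$, where $v\ge0$ is continuous in $(\omega,b)$ and has maximum $v_*\in[c,10]$ over $\omega$.

Put $\Lambda=\sqrt{2\log m}$. For fixed $\kappa>0$, both $\mathbb P(R\ge\kappa\Lambda)$ and the largest value of the density of $R$ on $[\kappa\Lambda,\infty)$ equal $m^{-\kappa^2+o(1)}$. Thus $\max_iR_i=(1+o(1))\Lambda$.

For each fixed $\gamma'>0$, the number of neurons with $R_i\ge(1-\gamma')\Lambda$ and $v(\omega_i)\ge(1-\gamma')v_*$ tends to infinity. This proves (c). It also shows that $T_1$ and $T_2$ both equal $(1+o(1))/(v_*\Lambda)$, so $R_1,R_2\in[0.99\Lambda,2\Lambda]$.

If $R_i\le0.9\Lambda$, then $T_1\le0.95\,T_i$, so $B_i\le C(1+R_i)$. At most $m^{0.2}$ other neurons exist, and each has $B_i\le C/h$. Since $0.2+4/7<1$, (a) follows.

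For $R\le2\Lambda$ and $v(\omega)>0$, we have $|\partial T/\partial R|\ge c/\Lambda^2$. Hence the expected number of pairs with radii in $[0.99\Lambda,2\Lambda]$ and finite blow-up times within $h\log m$ of each other is at most $m^{2-1.96+o(1)}h\to0$. Lastly, $w_1/\|w_1\|$ is uniform on the sphere, which gives the bound on $p_{1x}$. ∎

The next lemma is the usual lazy training argument (Chizat et al., 2019).

**Lemma 13.** *In either model, let the weights be independent and Gaussian or uniform, with scale $\alpha$ in the output layer and $\beta$ in the hidden layer. Suppose that $\alpha\le2\beta$, $\alpha\beta^2\sqrt m=O(1)$, and $\nu:=m\beta^3\ge\frac18\log^3m$. With high probability, gradient flow on $\mathcal L$ converges to zero loss, and each neuron moves by at most $C\beta(\log m)^{9/8}/\nu$.*

*Proof.* Rescale as in Section 3.1, using $\beta$ in place of $\delta$. Let $z_i$ be the vector of activations of neuron $i$ on the training set. In the gated model its entries are $u_{ik}v_{ik}$.

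In both models, these entries are linearly independent functions of the weights. So, with high probability, $\frac1m\sum_iz_iz_i^\top\succeq cI$ as long as every neuron stays within a small constant distance of its start.

The initial outputs have mean zero and bounded variance, so $\|r(0)\|\le(\log m)^{1/8}$ with high probability. While the matrix bound holds, $\|r(t)\|\le\|r(0)\|e^{-c\nu t}$. Each neuron therefore travels at most $CM^2\|r(0)\|/\nu=o(1)$, and the matrix bound holds for all time. ∎

## B Proofs Omitted from Section 3

**Proof of Lemma 5.** Work on the event of Lemma 12. Let $N_i=A_iP_i$, so that $N_i'=P_i^2+4A_i^2P_i$. For $0\le\tau\le T_1-h/2$, Lemma 11(b) gives
$$\sqrt{A_i^2+P_i}\le CB_i,\qquad|N_i|+|N_i'|\le CB_i^4 .\tag{5}$$

We first bound how much the outputs differ between training points along the NCF flows. Define
$$X_x(\tau)=\frac1m\sum_iN_i(\tau)\Big(p_{ix}(0)-\frac1{2d}\Big).$$
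Condition on all the initial pairs $(a_i,\rho_i)$, which determine the event in Lemma 12(a). The summands are then independent, and they are centered by symmetry. Since $B_i\le C/h$, both $X_x(0)$ and $X_x'(\tau)$ have standard deviation at most
$$\frac Cm\Big(\sum_iB_i^8\Big)^{1/2}\le Cm^{-1/2}h^{-2}=Ch^{3/2}.$$
Use $\sup|X_x|\le|X_x(0)|+\int|X_x'|$ and Markov's inequality. With high probability, $|X_x(\tau)|\le h^{5/4}$ for all $x$ and all $\tau\in[0,T_1-h]$.

Now let $e(t)=\int_0^t(\max_xr_x-\min_xr_x)$, so that $|\tau_i-\tau_1|\le e$. Let $t_1$ be the first time at which $\tau_1=T_1-h$, or $e=h/2$, or $\max_x|f_x|=1/4$.

Before $t_1$, every clock runs at speed at least $3/4$, so $t_1\le2T_1\le C$. All clocks lie in $[0,T_1-h/2]$. By (5), $\|\theta_i\|\le CB_i$, and so $|f_x|\le C\nu<1/4$.

By (3), $|p_{ix}(t)-p_{ix}(0)|\le CB_ie(t)$. Since $f_x=\varepsilon\sum_iN_i(\tau_i)p_{ix}$, this and (5) give
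$$\Big|f_x-\varepsilon\sum_iN_i(\tau_1)p_{ix}(0)\Big|\le C\varepsilon\sum_iB_i^4\,e\le Ce .$$
Therefore $\dot e\le2h^{5/4}+Ce$, and Grönwall's inequality gives $e\le Ch^{5/4}<h/2$. The only remaining possibility is $\tau_1(t_1)=T_1-h$.

Claim 1 follows from (5) and Lemma 12(b). Claim 2 follows from $\tau_i\ge T_1-2h$ and $T_1\ge1/(5M)$.

At time $t_1$ we have $T_i-\tau_i\le T_i-T_1+2h$, and each $p_{ix}$ has changed by at most $Ch^{1/4}$. Claims 3 and 4 follow by applying Lemma 11(c) to neuron 1 and to the neurons in Lemma 12(c). ∎

**Proof of Lemma 6.** For $t\ge t_1$, define
$$\ell(t)=\int_{t_1}^t\Big(\varepsilon\sum_i\|\dot\theta_i\|^2\Big)^{1/2},\qquad D_x=\varepsilon\sum_ia_i^2z_{ix}.$$
Direct differentiation gives
$$\dot r_x=-4D_xr_x-\varepsilon\sum_iz_{ix}\rho_i\bar r_i,\qquad \dot\ell^{\,2}=-\dot{\mathcal L}\ge4\sum_xD_xr_x^2 .\tag{6}$$
We work on the maximal interval starting at $t_1$ on which $\ell<1$ and all clocks are positive. Step 5 shows that this interval is unbounded.

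*Step 1: size bounds.* By Lemma 11(a), each neuron is either small, with $\|\theta_i\|\le4\|\theta_i^0\|$, or large, with $a_i>0$ and $1.5a_i^2\le\rho_i\le2.5a_i^2$. Small neurons contribute at most $C\nu$ in absolute value to each output. The sum $\sum_xf_x=\varepsilon\sum_ia_i\rho_i$ is bounded because the loss decreases. Hence
$$r_x\le1.01,\qquad\varepsilon\sum_i\|\theta_i\|^3\le C,\qquad\varepsilon\sum_iz_{ix}\rho_i\le2.5D_x+C\nu .\tag{7}$$

*Step 2: a lower bound on $D_x$.* Suppose that $f_x\ge1/2$. Neurons with $\|\theta_i(t)\|\le2\|\theta_i(t_1)\|$ contribute at most $C\nu\le1/4$ to $f_x$.

The remaining neurons form a set $I$. They satisfy $\|\theta_i(t)\|\le2\|\theta_i(t)-\theta_i(t_1)\|$, so $\varepsilon\sum_Iz_{ix}\le4\ell^2$. By Cauchy–Schwarz,
$$\frac1{16}\le\Big(\varepsilon\sum_Ia_iz_{ix}\Big)^2\le4\ell^2D_x.$$
Together with (7), and for small $\nu_0$, this gives
$$f_x\ge\tfrac12\quad\Longrightarrow\quad D_x\ge\frac1{64\ell^2}\quad\text{and}\quad\varepsilon\sum_iz_{ix}\rho_i\le2.6D_x .\tag{8}$$

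*Step 3: two invariant bounds.* At $t_1$, all residuals are $1+O(\nu)$. If $r_x=-0.7$, then (6)–(8) give $\dot r_x\ge(2.8-2.6\cdot1.01)D_x>0$. So all residuals stay above $-0.7$.

If $r_x=1/2$, then $\dot r_x\le(-2+2.6\cdot0.7)D_x<0$. So once a residual is at most $1/2$, it remains so.

*Step 4: every residual reaches $1/2$.* Suppose that a neuron has $a_i>0$ and $z_{ix}\ge4M^2$ at time $t_1$. While $r_x>1/2$ and $a_i>0$, the quantity $z_{ix}$ increases. Lemma 11(d) then gives
$$2a_i^2\ge\rho_i-2M^2\ge z_{ix}/2.$$
So $a_i$ stays positive, and $\dot z_{ix}\ge z_{ix}^{3/2}$ by (1). The flow cannot blow up, so
$$r_x\text{ reaches }1/2\text{ by time }t_1+2/\sqrt{z_{ix}(t_1)} .\tag{9}$$
Apply this to the neurons in Lemma 5(4), with $\gamma$ small. All residuals are at most $1/2$ from time $t_1+\Delta$ onward, where $\Delta=C\gamma/M$.

*Step 5: convergence.* Up to time $t_1+\Delta$, Cauchy–Schwarz gives $\ell\le\sqrt{\Delta\,\mathcal L(\theta(t_1))}\le C\sqrt\Delta$. Afterwards, (6) and (8) give $-\dot{\mathcal L}\ge\mathcal L/(8\ell^2)$. Thus
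$$\frac{\dot\ell}{\ell}=\frac{-\dot{\mathcal L}}{\ell\sqrt{-\dot{\mathcal L}}}\le\frac{-\sqrt8\,\dot{\mathcal L}}{\sqrt{\mathcal L}} .$$
Integrating shows that $\ell\le C\sqrt\Delta$ throughout. After time $t_1+\Delta$, the loss therefore decays exponentially at rate at least $c/\Delta$, and $\int_{t_1}^t\|r\|\le C\Delta$.

For small $\gamma$, these bounds keep $\ell\le1/2$. By Lemma 5(2), they also keep every clock above $1/(20M)$. The interval is therefore unbounded. The trajectory has finite length, and its loss tends to zero. ∎

**Proof of Lemma 7.** Write $J=J_1$. By Lemma 5(3), (9) and Step 3 above, we have $f_x\ge1/2$ for all $x\in J$ from time $t_2=t_1+Ch\sqrt{\log m}$ onward.

For $i\ge2$, we have $\|\dot\theta_i\|\le C\|\theta_i\|^2$ and $(t_2-t_1)\|\theta_i(t_1)\|\le C/\sqrt{\log m}$. So $\|\theta_i\|\le CB_i$ on $[t_1,t_2]$.

Let $r_J=(r_x)_{x\in J}$, and define
$$Q(t)=\varepsilon^{-1/3}\int_{t_2}^t\|r_J\|.$$
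By (7), $|a_i|\le C\varepsilon^{-1/3}$. Integrating (1) gives
$$z_{ix}(t)\le Ce^{CQ(t)}B_i^2\qquad(i\ge2,\ x\in J).\tag{10}$$
It remains to bound $Q$. Let $Q_0$ be a constant, chosen below, and consider the times at which $Q\le Q_0$.

By Hölder's inequality, (7) and (10), the neurons $i\ge2$ contribute at most $Ce^{CQ_0}\nu^{2/3}$ to each output on $J$. This is at most $1/4$ for small $\nu_0$, so $\varepsilon a_1z_{1x}\ge1/4$ on $J$.

Since $z_{1x}\le C\varepsilon^{-2/3}$, it follows that $a_1\ge c\varepsilon^{-1/3}$. Hence $4D_x\ge c_1\varepsilon^{-1/3}$ on $J$, where $c_1>0$ does not depend on $Q_0$.

Neuron 1 is active only on $J$, so $\dot a_1=\sum_{x\in J}r_xz_{1x}$. Therefore
$$\begin{aligned}\frac12\frac{d}{dt}\|r_J\|^2&=-4\sum_{x\in J}D_xr_x^2-\varepsilon\dot a_1^2-\sum_{x\in J}r_x\,\varepsilon\sum_{i\ge2}z_{ix}\dot a_i\\&\le-c_1\varepsilon^{-1/3}\|r_J\|^2+Ce^{CQ_0}\sqrt\nu\,\|r_J\|\,\dot\ell ,\end{aligned}$$
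where the last line uses Cauchy–Schwarz and (10). Divide by $\|r_J\|$ and integrate. Since $\ell\le1$ and $\|r_J(t_2)\|\le\sqrt d$, we get
$$c_1Q\le\sqrt d+Ce^{CQ_0}\sqrt\nu.$$
Choose $Q_0=3\sqrt d/c_1$, and then choose $\nu_0$ so that the last term is at most $\sqrt d$. Then $Q$ never reaches $Q_0$, and (10) proves the lemma. ∎

**Proof of Lemma 8.** Relabel the neurons so that $\pi$ is the identity and neuron 1 is the distinguished neuron of $\theta$. Its partner $w_1'$ lies in the closed orthant of $s'$ or of $-s'$. In either case, the set
$$G=\{s_ke_k:s_kw'_{1k}\le0\}$$
has at least $d/3$ points.

For $x\in G$, we have $w_1'^\top x\le0$, and $w_i^\top x\le0$ for $i\ge2$. Put $Z_i=\sum_{x\in G}z_{ix}$, and define $Z_i'$ in the same way. Since $\sigma$ is nondecreasing and all output weights are nonnegative,
$$8\sum_{x\in G}\mathcal H\Big(x;\frac{\theta+\theta'}2\Big)\le a_1Z_1+\sum_{i\ge2}a_i'Z_i'+a_1'Z_1+\sum_{i\ge2}a_iZ_i' .$$
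Each of the first two terms is at most $Y|G|$.

The total output of neuron $i$ over $\mathcal X$ is $a_i\rho_i=2a_i^3$. The neurons $i\ge2$ of $\theta$ are together active on at most $d$ points, and so is neuron 1 of $\theta'$. Thus
$$\sum_{i\ge2}a_i^3\le Yd/2,\qquad a_1'^3\le Yd/2.$$
Also $Z_i\le2a_i^2$, so $\sum_iZ_i^{3/2}\le\sqrt2\sum_ia_iZ_i\le\sqrt2\,Y|G|$. The same holds for $Z_i'$.

By Hölder's inequality, each of the last two terms is at most
$$(Yd/2)^{1/3}(\sqrt2\,Y|G|)^{2/3}\le3^{1/3}Y|G| .$$
The lemma follows because $(2+2\cdot3^{1/3})/8<0.611$. ∎

**Proof of Proposition 4.** This is the matching argument of Entezari et al. (2022) and Ferbach et al. (2024). Lemma 13 gives convergence to zero loss.

Work in rescaled units and match the initial neurons optimally. By (R3), Markov's inequality and Lemma 13, the final neurons satisfy, with high probability,
$$\frac1m\sum_i\|\theta_i-\theta'_{\pi(i)}\|^2\le Cm^{-2/(d+1)}\log m+C(\log m)^{9/4}/\nu^2 .$$
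All neurons lie in a ball of radius $C\sqrt{\log m}$. On this ball, the gradient of a neuron's output is $C\sqrt{\log m}$-Lipschitz. Along the segment, each output therefore differs from $1$ by at most $C\nu\sqrt{\log m}$ times the right side above. This tends to zero in the stated range of $\nu$. ∎

## C Proofs Omitted from Section 4

**Proof of Theorem 9.** Under weight decay, for $x\in J_i$,
$$\frac d{dt}\log(w_i^\top x)=2a_ir_x-\lambda .\tag{11}$$
So signs are preserved. On each of the finitely many sign patterns, $\mathcal F$ agrees with a polynomial. Trajectories are bounded because $\mathcal F$ is coercive.

By (R1) and (R2), almost every trajectory converges to a critical point of its polynomial at which the Hessian is positive semidefinite. Call the run *successful* if $\mathcal F\le1/100$ there. We show that the limit of a successful run is split. Say that neuron $i$ *covers* $x$ if $z_{ix}>0$ in the limit.

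*Step 1: first-order conditions.* Criticality gives $\rho_i=2a_i^2$, and $2a_ir_x=\lambda$ whenever $i$ covers $x$. Since $|r_x|<1$, each output is positive, so every point is covered.

All neurons covering $x$ have the same output weight, which must therefore be positive. Hence $a_i=\|w_i\|/\sqrt2$ for every $i$. Also $r_x>0$, so all outputs are below $1$.

*Step 2: no point is covered twice.* A neuron with $\rho_i=2a_i^2$ and total output $y=2a_i^3$ has squared norm $3(y/2)^{2/3}$. This function of $y$ has a negative second derivative.

Suppose that two neurons cover $x$. Transfer a small amount of output at $x$ from one to the other, keeping their other outputs and the relations $\rho_i=2a_i^2$ fixed. This defines a smooth curve through the limit. Along it $\mathcal L$ is constant and $\mathcal F$ has a negative second derivative, which contradicts positive semidefiniteness.

*Step 3: some neuron covers its whole active set.* Let $\mathcal C$ be the set of neurons with the largest limiting $a_i$. Take $i\in\mathcal C$ and $x\in J_i$, and let $l$ cover $x$. The right side of (11) tends to $\lambda(a_i/a_l-1)$. This limit cannot be positive, since the trajectory is bounded. So $l\in\mathcal C$.

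Suppose that no $i\in\mathcal C$ covers all of $J_i$. Then there is a cycle $i_1,\dots,i_n,i_{n+1}=i_1$ in $\mathcal C$, with points $x_j\in J_{i_j}$ covered by $i_{j+1}\ne i_j$. By Step 2, $w_{i_j}^\top x_j\to0$ for each $j$.

Define
$$g_j=2a_{i_{j+1}}r_{x_j}-\lambda=\frac d{dt}\log(w_{i_{j+1}}^\top x_j).$$
Here $w_{i_{j+1}}^\top x_j$ has a positive limit, and $\int\|\dot\theta\|^2<\infty$. So $g_j\to0$, and both $\int g_j$ and $\int g_j^2$ converge.

Use $y-1\ge\log y$, and $\log(1+y)\ge y-y^2$ for small $|y|$. At all large times,
$$\frac d{dt}\log(w_{i_j}^\top x_j)=\lambda\Big[\frac{a_{i_j}}{a_{i_{j+1}}}\Big(1+\frac{g_j}\lambda\Big)-1\Big]\ge\lambda\log\frac{a_{i_j}}{a_{i_{j+1}}}+g_j-\frac{g_j^2}\lambda .$$
The logarithms on the right cancel around the cycle. Hence $\sum_j\log(w_{i_j}^\top x_j)$ is bounded below, a contradiction.

*Step 4: the barrier.* By Steps 1–3, the limit is $s$-split, where $s$ is the sign pattern of the neuron from Step 3. Any other neuron covering $d$ points has pattern $-s$, so the pair $\pm s$ is determined by the limit.

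Coordinate sign changes preserve the initialization law, the dynamics and success. So, given success, $\pm s$ is uniformly distributed. Two successful runs thus satisfy the hypotheses of Lemma 8, with $Y=1$, with probability at least $1-2e^{-d/18}$. As in (4),
$$\mathcal B\ge0.024\,d-1/100\ge d/45.$$

Finally, suppose that the flow on $\mathcal L$ has loss below $1/200$ at some time. By continuous dependence on $\lambda$, the flow on $\mathcal F$ from the same point has $\mathcal F<1/100$ at that time, for all small $\lambda$. By Fatou's lemma, the probability of success is at least $q-o(1)$. Lemma 13 gives $q\to1$ for standard initialization. ∎

**Proof of Theorem 10.** The output on the $k$-th sequence is $\sum_ia_iu_{ik}v_{ik}$, so $\mathcal F$ is a polynomial. Put $w^\pm_{ik}=(u_{ik}\pm v_{ik})/\sqrt2$. Neuron $i$ outputs $a_i\big((w^+_{ik})^2-(w^-_{ik})^2\big)/2$, and
$$\frac d{dt}\log|w^\pm_{ik}|=\pm a_ir_k-\lambda .$$

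At a critical point, $w^\pm_{ik}\ne0$ implies $\pm a_ir_k=\lambda$. Every nonzero contribution to output $k$ therefore has the sign of $r_k$. In a successful run the outputs are positive, so $r_k>0$.

Hence, in the limit, a neuron with $a_i>0$ uses only $w_i^+$, and a neuron with $a_i<0$ uses only $w_i^-$. Call this vector $w_i$. It satisfies $\|w_i\|^2=2a_i^2$ and gives outputs $|a_i|w_{ik}^2/2$. At large times, $\log|w_{ik}|$ has derivative $|a_i|r_k-\lambda$.

Steps 2 and 3 of the previous proof now apply, with $|a_i|$ in place of $2a_i$ in (11) and with every neuron active on all $d$ sequences. So exactly one neuron is nonzero.

Its residuals all equal $r=\lambda/|a|$, and $|a|^3=d(1-r)$. Thus $\lambda^3=d\,r^3(1-r)$. The right side increases on $(0,3/4)$, so $r$ is the same in all successful runs, and so are $|a|$ and the $|u_k|$.

By symmetry, the signs of $u$ are uniform. Two successful runs therefore disagree in at least $d/3$ signs with probability at least $1-e^{-d/18}$.

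If a permutation matches the two nonzero neurons, the midpoint outputs zero wherever these signs disagree. Otherwise, every midpoint output is at most $1/4$. In both cases the midpoint loss is at least $d/6$, so
$$\mathcal B\ge d/6-1/100\ge\mathcal L(0)/4.$$
The probability of success is bounded as before. ∎
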